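\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Track}{\textsc{Track}}
\newcommand{\Locate}{\textsc{Locate}}
\newcommand{\IAT}{\textsc{Insert-and-Track}}
\allowdisplaybreaks

\title{The Optimal Regret of Resource Allocation with Unknown Cut-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly splits a unit budget between $K$ jobs, each of which succeeds with probability proportional to its share, up to an unknown cut-off. In this model of Lattimore, Crammer and Szepesvári the regret is known to be logarithmic, but its optimal dependence on the cut-offs has remained open. We determine the optimal coefficient of $\log T$ at almost every instance. The starting point is that shares of the budget act like the examination probabilities of the position-based click model. The coefficient is the sum of an explicit exploration cost and of a tracking cost. The latter involves one universal function of one variable, which we characterize exactly and evaluate up to absolute constants. We prove the lower bound and give an anytime algorithm that attains it.
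\end{abstract}

\section{Introduction}

A system that divides a cache or a bandwidth between recurring jobs seldom knows how much each job needs. It only sees which jobs complete, and this feedback is lopsided. A failure proves that the share was too small, while a success may be due to luck or may hide a waste of resources.

Lattimore, Crammer and Szepesvári \cite{lcs14} modelled this situation by letting job $k$ succeed with probability $\min\{1,M_k/\nu_k\}$ when it receives the share $M_k$, where the cut-off $\nu_k$ is unknown. Their optimistic algorithm has regret $O(\log^2T)$. Dagan and Crammer \cite{dc18} reduced this to $O(\log T)$ and showed that this order in $T$ cannot be improved. To our knowledge theirs is the best available bound. Its coefficient grows with the inverse gaps between cut-offs, and it leaves open what the analogue of the Lai--Robbins constant \cite{lr85} is for this problem.

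Other work has changed the model, by allowing several resources \cite{lcs15}, threshold losses \cite{verma19}, or known or smooth success curves with censored rewards \cite{bachoc25,montanari26}. The general theory of \cite{gl97} does not settle the question either. The best allocation lies at a kink of the reward, where some outcomes become deterministic, and staying close to this kink has a logarithmic cost of its own.

Our approach comes from ranking. In the position-based model (PBM), an item of quality $\theta_k$ shown at position $l$ is clicked with probability $\kappa_l\theta_k$. Lagrée, Vernade and Cappé \cite{lvc16}, building on \cite{combes15}, solved the lower bound problem of the PBM through two observations. The regret of showing several bad items is at least the sum of the regrets of inserting each of them alone in the optimal list. Moreover, information is convex in $\kappa_l$, so that it can pay to insert a bad item high in the list. We carry both observations over to resource allocation, where the learner chooses the factor $\kappa$ freely. Convexity then reduces a continuum of experiments to finitely many positions. Together with an analysis of the kink, which has no counterpart in the PBM, this yields the optimal constant.

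Section~\ref{sec:model} sets up the model and the tracking cost. Section~\ref{sec:lb} gives the lower bound, Section~\ref{sec:algo} the matching algorithm, and Section~\ref{sec:ex} some examples. The longer proofs are in the appendices.

\section{Setting and Tracking Cost}\label{sec:model}

The parameter is $\theta\in(0,\infty)^K$ and the cut-offs are $\nu_k=1/\theta_k$. At round $t$ the learner picks $M(t)\in[0,1]^K$ with $\sum_kM_k(t)\le1$. It observes conditionally independent Bernoulli variables $X_k(t)$ with means $\min\{1,M_k(t)\theta_k\}$ and earns their sum. Job $k$ \emph{fails} if $X_k(t)=0$. Let $\Delta(M)\le K$ be the gap between the best expected reward and that of $M$, and let $R(T)=\sum_{t\le T}\Delta(M(t))$. We write $d(\cdot,\cdot)$ for the Bernoulli Kullback--Leibler divergence.

Call $\theta$ \emph{generic} if its coordinates are distinct and no subset of the cut-offs sums to $1$. Almost every $\theta$ is generic. In the analysis we take $\theta$ generic and label the jobs so that $\theta_1>\dots>\theta_K$. If $\sum_k\nu_k<1$, all jobs can be completed surely. Otherwise the \emph{marginal job} $L$ is the first one with $\nu_1+\dots+\nu_L>1$, and we set
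\[
\kappa_l=1-\sum_{j<l}\nu_j\quad(l\le L),\qquad b_k=\nu_k/\nu_L\in(0,1)\quad(k<L).
\]
The optimal allocation gives $\nu_k$ to each $k<L$ and $\kappa_L$ to job $L$. It earns $\theta_L+\sum_{k<L}(1-b_k)$. With $\rho_b(z)=(1-b)z^++bz^-=z^+-bz$, subtracting the reward of $M$ gives
\begin{equation}\label{eq:dec}
\Delta(M)=\theta_L\Big(1-\sum_kM_k\Big)+\sum_{k<L}\rho_{b_k}(1-M_k\theta_k)+\sum_{k\ge L}\big(\theta_LM_k-\min\{1,M_k\theta_k\}\big),
\end{equation}
where every term is nonnegative.

For $k>L\ge l$, the \emph{insertion} $v_{k,l}$ is the allocation that gives $\nu_j$ to each $j<l$ and the remainder $\kappa_l$ to job $k$. When $\theta_L<1$, define
\begin{equation}\label{eq:ck}
c_k=\min_{1\le l\le L}\frac{\Delta(v_{k,l})}{d(\kappa_l\theta_k,\kappa_l\theta_L)},\qquad\text{where }\Delta(v_{k,l})=L-l+\kappa_L\theta_L-\kappa_l\theta_k .
\end{equation}

The middle sum of \eqref{eq:dec} is governed by the following one-dimensional problem.

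\begin{definition}[Tracking game]
A hidden point $u$ is uniform on $[0,1]$. At each step a strategy, possibly randomized, picks $x\in[0,1]$ and an exposure $h\in(0,\tau]$. It sees a failure with probability $h(x-u)^+$ and suffers the unobserved loss $h\rho_b(x-u)$. The number of steps must be bounded and the exposures must sum to $A$. Let $V_{b,\tau}(A)$ be the infimum of the expected total loss, and set
\[
V_b(A)=\sup_{0<\tau\le1}V_{b,\tau}(A)=\lim_{\tau\to0}V_{b,\tau}(A),\qquad
\Gamma(b)=\limsup_{A\to\infty}\frac{V_b(A)}{\log A}.
\]
\end{definition}

For $b,\beta\in(0,1)$ we have
\begin{equation}\label{eq:comp}
\rho_b\le\max\Big\{\frac b\beta,\frac{1-b}{1-\beta}\Big\}\,\rho_\beta .
\end{equation}
The same comparison holds for $V$ and for $\Gamma$, so $\Gamma$ is continuous. Its size is given by the next result, proved in Appendix~\ref{app:gamma}.

\begin{proposition}\label{prop:gamma}
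(a) $V_b(A)\le1+\log(1+A)$, and hence $\Gamma(b)\le1$.
(b) Up to absolute constant factors, uniformly in $b\in(0,1)$,
\[
\Gamma(b)\asymp\frac{(1-b)\log\big(e/(1-b)\big)}{\log(e/b)} .
\]
\end{proposition}

The constant that we shall prove optimal is
\begin{equation}\label{eq:C}
C(\theta)=\sum_{k<L}\Gamma\Big(\frac{\nu_k}{\nu_L}\Big)+\one\{\nu_L>1\}\sum_{k>L}c_k ,
\end{equation}
with $C(\theta)=0$ when $\sum_k\nu_k<1$.

\section{Lower Bound on the Regret}\label{sec:lb}

\subsection{Existing results}

\begin{definition}
An algorithm is \emph{uniformly efficient} if $\E_\theta R(T)=o(T^\alpha)$ for every generic $\theta$ and every $\alpha>0$.
\end{definition}

Theorem~2 of \cite{dc18} provides an anytime algorithm such that, for an absolute constant $c$,
\begin{equation}\label{eq:dc}
\E_\theta R(T)\le c\Big(L-1+\frac{\nu_L}{\nu_L-\nu_{L-1}}+\sum_{k>L}\frac{\nu_k}{\nu_k-\nu_L}\Big)\log T+O(1).
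\end{equation}
When all jobs fit in the budget, its bound is $O(K\log T)$. The same paper proves a lower bound of order $K\log T$ on average over one particular prior, as well as a parameter-dependent lower bound. We shall see that the ratio of the coefficient in \eqref{eq:dc} to the optimal one is unbounded.

For the PBM, the lower bound of \cite{lvc16} is a sum of minima of the form \eqref{eq:ck}. There, the $\kappa_l$ are the known examination probabilities and $v_{k,l}$ is the optimal list with item $k$ inserted at rank $l$.

\subsection{The lower bound in three steps}

Steps 1 and 2 concern the case $\theta_L<1$ and $L<K$. Write $I_k(m)=d(m\theta_k,m\theta_L)$.

\paragraph*{Step 1: Reducing allocations to insertions.}

\begin{lemma}\label{lem:ins}
Let $\delta_0=(\theta_L-\theta_{L+1})\kappa_L$. For every allocation $M$ and every $\epsilon\in[0,\delta_0/L]$,
\[
\Delta(M)\ge\Big(1-\frac{L\epsilon}{\delta_0}\Big)\sum_{k>L}c_kI_k(M_k)+\sum_{k<L}\min\{\epsilon,\rho_{b_k}(1-M_k\theta_k)\}.
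\]
\end{lemma}

\begin{proof}
Let $\psi(m)$ be the decrease in the optimal reward of jobs $1,\dots,L$ when their budget is cut from $1$ to $1-m$. This function is convex and vanishes at $0$, so it is superadditive. Therefore
\[
\Delta(M)\ge\psi\Big(\sum_{k>L}M_k\Big)-\sum_{k>L}\theta_kM_k\ge\sum_{k>L}\big(\psi(M_k)-\theta_kM_k\big).
\]
Between consecutive points of $\{0,\kappa_L,\dots,\kappa_1\}$ the function $\psi$ is affine. Since $I_k$ is convex, $\psi(m)-\theta_km-c_kI_k(m)$ is concave on each of these intervals. It is nonnegative at their endpoints, because $\psi(\kappa_l)-\theta_k\kappa_l=\Delta(v_{k,l})$. Hence it is nonnegative on $[0,1]$, which proves the case $\epsilon=0$.

Now let $\epsilon>0$. Suppose that $M_k\le\kappa_L$ for all $k>L$. Then $\psi(M_k)=\theta_LM_k$, so the term of job $k$ in \eqref{eq:dec} is at least $c_kI_k(M_k)$, and the claim follows from \eqref{eq:dec}. Otherwise \eqref{eq:dec} gives $\Delta(M)\ge\delta_0$. The last sum of the claim is then at most $(L\epsilon/\delta_0)\Delta(M)$, and the case $\epsilon=0$ concludes.
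\end{proof}

\paragraph*{Step 2: Information needed on the unused jobs.}

\begin{lemma}\label{lem:info}
For a uniformly efficient algorithm and $k>L$, $\ \liminf_T\E_\theta\sum_{t\le T}I_k(M_k(t))/\log T\ge1$.
\end{lemma}

\begin{proof}
We use the standard change of measure \cite{lr85,kcg16}. Obtain $\theta'$ from $\theta$ by replacing $\theta_k$ with $\lambda\in(\theta_L,1)$. Then $\theta'$ is generic, and its unique optimal allocation gives $\kappa_L$ to job $k$. Let $E$ be the event that $M_k(t)>\kappa_L/2$ in at least $T/2$ rounds. The regret is $\Omega(T)$ on $E$ under $\theta$, and on $E^c$ under $\theta'$. So $\Prob_\theta(E)$ and $\Prob_{\theta'}(E^c)$ are $o(T^{\alpha-1})$ for all $\alpha>0$. By the chain rule and data processing,
\[
\E_\theta\sum_{t\le T}d(M_k(t)\theta_k,M_k(t)\lambda)\ge d(\Prob_\theta(E),\Prob_{\theta'}(E))\ge(1-o(1))\log T .
\]
The function $(m,\lambda)\mapsto d(m\theta_k,m\lambda)/m$ extends to a positive continuous function on $[0,1]\times[\theta_L,1)$. Hence $d(m\theta_k,m\lambda)/I_k(m)\to1$ uniformly in $m$ as $\lambda\downarrow\theta_L$.
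\end{proof}

\paragraph*{Step 3: Cost of the saturated jobs.}
The next bound is in the spirit of Rissanen's almost-everywhere bound for universal coding \cite{rissanen84}. It holds for a truncated loss, which is what allows us to add it to the exploration cost. The proof is in Appendix~\ref{app:lb}.

\begin{proposition}\label{prop:lbtrack}
Fix any algorithm, a job $k$, $b\in(0,1)$ and $\epsilon>0$. For almost every $\theta$ with $\theta_k>1$,
\[
\liminf_{T\to\infty}\frac1{\log T}\,\E_\theta\sum_{t\le T}\min\{\epsilon,\rho_b(1-M_k(t)\theta_k)\}\ge\Gamma(b).
\]
If the algorithm is told the horizon, this holds along $T=2,4,8,\dots$
\end{proposition}

\subsection{Lower bound for resource allocation}

\begin{theorem}\label{th:lb}
For every uniformly efficient algorithm and Lebesgue-almost every $\theta$,
\[
\liminf_{T\to\infty}\frac{\E_\theta R(T)}{\log T}\ge C(\theta).
\]
If the algorithm is told the horizon, this holds along $T=2,4,8,\dots$
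\end{theorem}

\begin{proof}
Outside one null set, Proposition~\ref{prop:lbtrack} holds for all $k$ and all rational $b$ and $\epsilon$. By \eqref{eq:comp} it then holds for $b=b_k$. If $\theta_L>1$ or $L=K$, conclude with \eqref{eq:dec}. Otherwise sum Lemma~\ref{lem:ins} over the rounds, apply Lemma~\ref{lem:info}, and let $\epsilon\to0$.
\end{proof}

The exceptional null set cannot be removed; see Remark~\ref{rem:null}.

\section{Algorithms}\label{sec:algo}

We first describe a procedure that follows one cut-off at cost $\Gamma(b)\log T$. The main algorithm runs one copy of it per job.

\paragraph*{\Track}
This procedure issues \emph{proposals} $q\ge1$. A proposal is \emph{served} by giving the job the share $1/q$. If the job has parameter $\theta$, it then fails with probability $(1-\theta/q)^+$. A \emph{trial} at $q$ with precision $w$ proposes $q$ until the job fails, and at most $\lceil q/w\rceil$ times. From a guess $g\ge1$, the routine $\Locate(g,w)$ does the following.
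\begin{itemize}
\item \emph{Ascent.} Run trials with precision $w$ at $q=g+2^jw$, for $j=0,1,\dots$, until one has a failure.
\item \emph{Descent.} Repeatedly set $q\gets\max\{1,q-w\}$ and run such a trial at $q$, until one has no failure. Return $q$.
\end{itemize}
Algorithm~\ref{alg:track} alternates this routine with a tracking game played on a small window. The window is shifted at random. This classical invariance device turns a guarantee for the uniform prior into a guarantee for each $\theta$. The weight $b$ is unknown, and is supplied from outside as \emph{advice}.

\begin{algorithm}[ht]
\caption{-- \Track}\label{alg:track}
Let $w_i=e^{-i^2}$, $W_i=i^3w_i$, $A_i=i^6e^{2i}$ and $g_3=1$. For stages $i=3,4,\dots$:
\begin{enumerate}
\item Set $G_i=\Locate(g_i,w_i)$.
\item Read the advice and round it to the nearest $\beta_i\in\{1/i,\dots,1-1/i\}$. Draw $\xi$ uniformly in $[1/i,1-1/i]$ and set $c=G_i-\xi W_i$. If $c<1$, set $g_{i+1}=G_i$ and end the stage.
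\item Let $\tau$ be the largest power of $2$ not exceeding $W_i/(G_i+W_i)$. Run a game strategy whose expected loss is at most $V_{\beta_i,\tau}(A_i)+1$. Answer its step $(x,h)$ as follows, with $q=c+W_ix$. With probability $hq/W_i$, propose $q$ and report the outcome. Otherwise propose nothing and report no failure.
\item Set $g_{i+1}=c+W_i\bar x$, where $\bar x=\sum hx/A_i$ is the average over the steps of the game.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:track}
Run \Track\ on a job with parameter $\theta>1$, with pauses and advice that may depend on the past. Consider the proposals $q$ served during the first $T$ rounds.
\begin{enumerate}
\item[(a)] For each $\eta>0$, the expected number of them with $|q-\theta|>\eta$ is $O(\sqrt{\log T})$.
\item[(b)] Let $b\in(0,1)$. Suppose that for each $\eta>0$ the probability that stage $i$ reads an advice farther than $\eta$ from $b$ is $o(1/i)$. Then $\E\sum\rho_b(1-\theta/q)\le(\Gamma(b)+o(1))\log T$.
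\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:track}.

\paragraph*{\IAT}
Algorithm~\ref{alg:main} explores unused jobs one at a time, as in \cite{combes15,lvc16}, and does so at the estimated best position. Following a pattern used in \cite{ls17}, it calls a conservative algorithm when its estimates are in doubt. To \emph{fall back} means to run a fresh copy of the algorithm of \cite{dc18} until the end of the current phase. We only use the fact that its regret is $O(\log T)$ at each generic $\theta$.

Phase $p\ge1$ consists of the rounds in $(T_{p-1},T_p]$, where $T_0=0$ and $T_p=\lfloor e^{p^2}\rfloor$. Any instruction is interrupted when the phase ends. Each job has its own copy of \Track, which keeps its state across phases. Let $\epsilon_p=p^{-1/4}$, and let $\phi(\theta)=\int_0^1\min\{1,x\theta/K\}\,dx$. The map $\phi$ is an increasing bijection from $(0,\infty)$ to $(0,1)$ with a locally Lipschitz inverse.

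\begin{algorithm}[ht]
\caption{-- \IAT, phase $p$}\label{alg:main}
\begin{enumerate}
\item \emph{Probe.} For one round, give every job the share $\xi/K$, with $\xi$ uniform on $[0,1]$. If job $k$ has $S_k$ successes in the $p$ probes so far, set $\hat\theta_k=\phi^{-1}\big(\frac{S_k+1}{p+2}\big)$ and $\hat\nu_k=1/\hat\theta_k$.
\item \emph{Plan.} If $\sum_k\hat\nu_k<1$, play $M_k=\hat\nu_k/\sum_j\hat\nu_j$ until some job fails, and then fall back. Otherwise sort the jobs by decreasing $\hat\theta_k$. Let $\hat L$ be the first job at which the cumulated $\hat\nu_k$ reach $1$, let $\mathcal L$ be the set of jobs before it (the \emph{leaders}), and let $\lambda_p=\hat\theta_{\hat L}$.
\item \emph{Test} in turn each job $k$ ranked after $\hat L$.
\begin{itemize}
\item If $\lambda_p\ge1$, give job $k$ alone the share $1/\lambda_p$ for $\lceil\sqrt p\,\rceil$ rounds. \emph{Dismiss} it if it fails at least once.
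\item If $\lambda_p<1$ and $\hat\theta_k+\epsilon_p<\lambda_p$, let $l$ attain the minimum in \eqref{eq:ck} for $\hat\theta$. Let $\hat v$ be the corresponding insertion, $\hat\kappa$ the share it gives to $k$, and
$n=\lceil(2p+1)/d(\hat\kappa(\hat\theta_k+\epsilon_p),\hat\kappa\lambda_p)\rceil$.
If $n\le p^2$, play $\hat v$ for $n$ rounds, and dismiss $k$ if it has at most $n\hat\kappa(\hat\theta_k+\epsilon_p)$ successes.
\item In all other cases $k$ is not dismissed.
\end{itemize}
\item \emph{Confirm.} Fall back unless every phase $j\in[\lfloor\sqrt p\rfloor,p]$ had the same $(\mathcal L,\hat L)$, had $|\lambda_j-\lambda_p|\le\epsilon_j$, and dismissed all jobs outside $\mathcal L\cup\{\hat L\}$.
\item \emph{Exploit} by repeating the following \emph{step}. Get a proposal $q_k$ from each leader, with advice $\lambda_p/\hat\theta_k$. If $\sum_{k\in\mathcal L}1/q_k\le1$, serve them all in one round and give the rest to $\hat L$. Otherwise serve them in separate rounds.

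A step is \emph{regular} if $\sum_{k\in\mathcal L}1/q_k<1$ and $|q_k-\hat\theta_k|\le\epsilon_p$ for all leaders. It is an \emph{incident} if it is not regular or if a leader fails. Fall back
\begin{itemize}
\item[(A)] after the $p^4$-th incident of the phase, or
\item[(B)] after the $p^4$-th regular step, if over these regular steps job $\hat L$ never failed or the pooled estimate $\sum X_{\hat L}/\sum M_{\hat L}$ is farther than $\epsilon_p$ from $\lambda_p$.
\end{itemize}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:ub}
At every generic $\theta$, \IAT\ satisfies
\[
\limsup_{T\to\infty}\frac{\E_\theta R(T)}{\log T}\le C(\theta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:ub}. In particular the algorithm is uniformly efficient. By Theorem~\ref{th:lb}, its regret is $(C(\theta)+o(1))\log T$ almost everywhere, and no uniformly efficient algorithm does better on a set of positive measure.

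\begin{remark}
We make no claim about the cost of computing near-optimal game strategies. One may use instead the explicit strategy behind Proposition~\ref{prop:gamma}(a). The same proof then gives Theorem~\ref{th:ub} with each $\Gamma(b_k)$ replaced by $1$ and the exploration cost unchanged.
\end{remark}

\section{Examples}\label{sec:ex}

\paragraph*{A marginal job that fits in the budget.}
If $\nu_L<1$, then $C(\theta)\le L-1$, whatever the gaps and the number of unused jobs. Indeed, the learner can afford to give an unused job a share close to $\nu_L$, and one failure then certifies that its cut-off exceeds this share. In this regime the coefficient in \eqref{eq:dc} is unbounded. If all jobs fit together, the regret is $o(\log T)$.

\paragraph*{A marginal job that does not fit.}
If $L=1$, then $C(\theta)$ is the Lai--Robbins constant. For $L>1$ the best position varies with the instance. As $\theta_k\uparrow\theta_L$ it is $l=L$, whose ratio in \eqref{eq:ck} is of order $(\theta_L-\theta_k)^{-1}$ while the others are of order $(\theta_L-\theta_k)^{-2}$. As $\nu_L\downarrow1$ it is $l=1$, and $c_k\to0$.

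For instance, take $\nu=(0.5,\,1.001,\,1.02)$. Exploring job 3 with the leftover half of the budget costs about $53.7\log T$. Giving it the whole budget, at the expense of job 1, costs about $13.0\log T$. If $\nu_2$ is lowered to $0.999$, then $C(\theta)\le1$, while the bracket in \eqref{eq:dc} exceeds $51$.

\section*{Conclusion}

Insertions are the optimal experiments for resource allocation with cut-offs, and their cost adds to that of tracking the saturated jobs. This gives the optimal regret constant at almost every instance. Our results are asymptotic, and the algorithm is not tuned for short horizons. We do not have a closed form for $\Gamma$. Non-generic instances and the multi-resource model of \cite{lcs15} remain to be treated.

\appendix

\section{Properties of $\Gamma$ (Proposition~\ref{prop:gamma})}\label{app:gamma}

Write $a=1-b$. Let $F$ be the number of failures in the game and let $S=\sum h(u-x)^+$. The expected loss equals $a\E F+b\E S$. In the strategies below, $U\ge u$ denotes the smallest point at which a failure has been seen, with $U=1$ initially.

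\subsection{Proof of (a)}

We use the single-job rule of \cite{dc18}, with a step size adapted to $b$. If exposure $t$ has been spent, take $h=\min\{\tau,A-t\}$, $r=1/(1+b(t+h))$ and $x=(U-r)^+$. Put $z=x-u$, so that $U-u\le z+r$. A failure has probability $hz^+$ and lowers $U$ by $r$. The expected increment of the potential $(1+bt)(U-u)\ge0$ is therefore
\[
bh(U-u)-hz^+\le h\big(br-\rho_b(z)\big).
\]
The initial potential is at most $1$, and $\sum hbr\le\log(1+bA)$. This proves (a).

\subsection{Upper bounds in (b)}

We use steps of exposure $1/m\le\tau$ with $m$ an integer, and stop when the total exposure is $A$. To \emph{try} $x$ at precision $w$ is to play $x$ until a failure occurs or the exposure $1/w$ is spent. No failure occurs with probability at most $e^{-(x-u)^+/w}$.

\paragraph*{Case $b\le1/2$.}
Let $R=\lceil b^{-1/2}\rceil$. Stage $j\ge1$ has precision $w=R^{-j}$, and we set $W=Rw$. Try $U-W$ repeatedly, updating $U$ after each failure, until a try has no failure. Then try $U-W+w,\dots,U-w$ in this order, and stop at the first failure. At the start of the stage $U$ is a positive multiple of $W$, so all these points lie in $[0,1]$.

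When the stage ends, the try at $U-w$ has had no failure. A union bound over the grid gives $\Prob(U-u\ge(1+y)w)\le2e^{-y}$, and so $\E(U-u)\le3w$. A stage has at most $1+(U-u)/W$ failures, with $U$ taken at its start, and this has mean at most $4$. At most $R$ tries of a stage are below $u$, and each adds at most $R$ to $S$. A stage thus costs at most $4+bR^2\le8$. Stage $j$ uses exposure at least $R^j$, whence $\Gamma(b)\le8/\log R\le16/\log(1/b)$.

\paragraph*{Case $b\ge1/2$.}
Let $N=\lceil\log(1/a)\rceil$. Stage $j\ge1$ has precision $w=2^{-j}$ and repeats the following loop. Play $U$ until $8N$ failures occur or the exposure $N/w$ is spent, and end the stage if there are fewer than $8N$ failures. Otherwise try $U-w$, and end the stage if there is no failure.

Let $z=(U-u)/w$. By Chernoff's bound, a loop started at $z\ge16$ ends the stage with probability at most $e^{-z/8}+e^{1-z}$. Each further loop lowers $z$ by one, so the final value of $z$ has bounded mean. Hence each stage has $O(1)$ loops and $O(N)$ failures on average. A try below $u$ occurs at most once per stage and adds at most $1$ to $S$. It requires $8N$ failures when $z<1$, which has probability at most $(e/8)^{8N}\le a$. A stage thus costs $O(aN)$. Stage $j$ uses exposure at least $2^j$, whence $\Gamma(b)=O(a\log(e/a))$.

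\subsection{Lower bounds in (b)}

Appendices~\ref{app:lb} and~\ref{app:track} do not use (b). Apply \eqref{eq:fixedA} below, with $\delta=1/2$, to \Track\ run on one job with advice $b$. Comparing with Proposition~\ref{prop:track}(b) gives
\begin{equation}\label{eq:oneblock}
\Gamma(b)\ge\frac{V_b(A)}{2\log(9A)}\qquad(A\ge1).
\end{equation}

\paragraph*{A bound for all $b$.}
Take $A=8/b$. Fix the internal randomness of a strategy, and consider the path it follows when no failure occurs. If this path spends exposure at least $A/2$ on $\{x\ge1/2\}$, then for $u\le1/4$ a failure occurs with probability at least $1-e^{-A/8}\ge1/2$. Otherwise, for $u\ge3/4$, either $F\ge1$ or $bS\ge bA/8=1$. So $V_b(A)\ge a/8$, and $\Gamma(b)\ge a/(16\log(72/b))$. This suffices when $a$ is bounded away from $0$.

\paragraph*{Small $a$.}
Let $N=\log(1/a)$ be large, $w=e^{-N/8}$, $A=w^{-2}$ and $\tau=1/2$. We show that every strategy has expected loss more than $10^{-3}aN^2$. By \eqref{eq:oneblock}, this gives $\Gamma(b)=\Omega(aN)$.

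Suppose not. Then $\E F\le10^{-3}N^2$ and $\E S\le N^2e^{-N}$. Write $z_t=x_t-u$ for step $t$. The exposure spent on $\{z_t>w/2\}$ has mean at most $2\E F/w=o(A)$. Let $E$ be the event that $u\le1/2$, that $F\le0.008N^2$, and that exposure at least $1$ is spent on $\{z_t\le w/2\}$. Markov's inequality gives $\Prob(E)\ge1/4$.

Fix $u\le1/2$ and $y\in[w,1/2]$, and write $\E_u$ for the expectation given $u$. The likelihood ratio of $u+y$ against $u$ before step $t$ is at least $\Pi_t=\prod(1-y/z_s)^+$, where the product is over the failures $s<t$. Step $t$ fails with conditional probability at most $h_t$. Hence
\[
2\,\E_{u+y}S\ge\E_u\sum_t\big(h_t+\one\{t\text{ fails}\}\big)(y-z_t)^+\,\Pi_t .
\]
Let $Q(y)=\prod\big(1-\min\{y/z_s,z_s/y\}\big)$, where the product is over all failures. On $E$, the sum above is at least $yQ(y)/2$. Indeed, if some failure has $z_t<y$, the first such failure contributes $y(1-z_t/y)\Pi_t\ge yQ(y)$. If none has, then $\Pi_t\ge Q(y)$ for all $t$, and the steps with $z_t\le w/2$ contribute at least $yQ(y)/2$.

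For every $z>0$ we have $\int_0^\infty-\log(1-\min\{y/z,z/y\})\,dy/y=\pi^2/3$. Let $H=\log(1/(2w))\ge N/9$. Jensen's inequality for the measure $dy/(Hy)$ on $[w,1/2]$ gives, on $E$,
\[
\int_w^{1/2}\frac y2Q(y)\,dy\ge\frac{w^2H}2\exp\Big(-\frac{\pi^2F}{3H}\Big)\ge\frac12e^{-N/2}.
\]
Integrating over $y\in[w,1/2]$ and $u\in[0,1/2]$ yields $\E S\ge e^{-N/2}/8$. This is a contradiction for large $N$. \qed

\section{Proof of Proposition~\ref{prop:lbtrack}}\label{app:lb}

Fix $A\ge1$ and $\delta\in(0,1)$, and let $B=\lceil4A/\delta\rceil$. We prove that, almost everywhere,
\begin{equation}\label{eq:fixedA}
\liminf_T\frac1{\log T}\,\E_\theta\sum_{t\le T}\min\{\epsilon,\rho_b(1-M_k(t)\theta_k)\}\ge\frac{(1-\delta)V_b(A)}{\log B}.
\end{equation}
The proposition follows by letting $A\to\infty$ along a suitable sequence, and then $\delta\to0$. By Fubini's theorem we may fix the other coordinates and take $\theta_k$ uniform on $[\alpha,2\alpha)$, for some $\alpha\ge1$. We drop the index $k$.

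\paragraph*{Cells and blocks.}
Split $[\alpha,2\alpha)$ into $B^j$ equal \emph{cells of level $j$}, and let $\mathcal D_j$ be the $\sigma$-algebra that they generate. Let $n_j=\lfloor\delta B^j\rfloor$. \emph{Block $j$} consists of the rounds in $(n_j,n_{j+1}]$. If $\theta$ lies in the level-$j$ cell $[c,c+w)$, let $\tilde M(t)$ be the projection of $M(t)$ on $[1/(c+w),1/c]$, and set
\[
f_j(\theta)=\E_\theta\sum_{t\in\text{block }j}\rho_b(1-\tilde M(t)\theta).
\]
The interval of projection contains $1/\theta$, so each summand is at most $\rho_b(1-M(t)\theta)$. Each is also at most $B^{-j}$. Thus $0\le f_j\le B$, and for large $j$ the number $f_j(\theta)$ is a lower bound on the contribution of block $j$ to the expectation in \eqref{eq:fixedA}.

We couple all values of $\theta$ by letting the job succeed when $\omega_t\le M(t)\theta$, where the $\omega_t$ are independent and uniform on $[0,1]$. Given a common past, the outcome of a round is the same for all $\theta$ in a cell of level $j$, except with probability at most $B^{-j}$.

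\paragraph*{Each block contains a game.}
Let $\theta$ be uniform on a level-$j$ cell $[c,c+w)$. With probability at least $1-n_jB^{-j}\ge1-\delta$, the first $n_j$ rounds are the same for all parameters in the cell. This event and the common history are independent of $\theta$. Conditionally on them, $u=(\theta-c)/w$ is still uniform.

To round $t$ of block $j$, associate the game step $h=w\tilde M(t)$, $x=(1/\tilde M(t)-c)/w$. Then $1-\tilde M(t)\theta=h(x-u)$ and $B^{-j}/2\le h\le B^{-j}$. So the step has exactly the loss and the outcome distribution of the share $\tilde M(t)$.

The outcome of the share $M(t)$ can be simulated from that of $\tilde M(t)$. If $M(t)>\tilde M(t)$, success is certain. If $M(t)<\tilde M(t)$, multiply the success indicator by an independent Bernoulli variable of mean $M(t)/\tilde M(t)$, which is the censoring of the PBM. The other jobs have fixed parameters and can be simulated too.

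The algorithm therefore induces a game strategy. Its total exposure is at least $(\delta(B-1)-1)/2\ge A$, and stopping it at $A$ only lowers its loss. Hence
\begin{equation}\label{eq:cell}
\E[f_j\mid\mathcal D_j]\ge(1-\delta)V_{b,B^{-j}}(A),
\end{equation}
and the right-hand side tends to $(1-\delta)V_b(A)$ as $j\to\infty$.

\paragraph*{From averages to almost every point.}
Fix an integer $r\ge1$, and take two parameters in the same cell of level $j+r$. Their histories agree up to round $n_{j+1}$, except with probability at most $B^{1-r}$. When they agree, the two losses in block $j$ differ by at most $B^{1-r}$. So $f_j$ oscillates by at most $2B^{2-r}$ on such a cell, and
\[
f_j\ge\E[f_j\mid\mathcal D_j]+Y_j-2B^{2-r},\qquad Y_j=\E[f_j\mid\mathcal D_{j+r}]-\E[f_j\mid\mathcal D_j].
\]
Along each residue class modulo $r$, the $Y_j$ are martingale differences bounded by $B$. Let $J$ be the largest index with $n_J\le T$, so that $J\sim\log T/\log B$. For $\zeta>0$, Azuma's inequality gives
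\[
\Prob\Big(\sum_{j<J}Y_j\le-\zeta J\Big)\le r\exp\Big(-\frac{\zeta^2J}{2r^2B^2}\Big).
\]
This holds for each $T$ separately, so the algorithm may depend on $T$. The bound is summable along $T=2^m$. Apply the Borel--Cantelli lemma and \eqref{eq:cell}, then let $\zeta\to0$ and $r\to\infty$. This gives \eqref{eq:fixedA} along $T=2^m$. For an anytime algorithm the expectation in \eqref{eq:fixedA} is nondecreasing in $T$, so the bound holds along all $T$. \qed

\section{Analysis of \Track\ (Proposition~\ref{prop:track})}\label{app:track}

Call $|1-\theta/q|$ the \emph{error} of a proposal. It dominates $\rho_b(1-\theta/q)$. Since losses are nonnegative, we may let the procedure run on alone after round $T$ with advice $b$, so that all stages are completed.

\begin{lemma}\label{lem:locate}
Let $\theta>1$, $w\le1$ and $D=|g-\theta|/w$. The output $G$ of $\Locate(g,w)$ satisfies $\Prob(|G-\theta|\ge yw)\le2e^{-y}$ for all $y\ge1$. The routine makes at least $1/w$ proposals, and its expected total error is $O(1+D\log(2+D))$.
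\end{lemma}

\begin{proof}
A trial at $q$ has no failure with probability at most $e^{-(q-\theta)^+/w}$. The trial preceding the last one had a failure, so $G>\theta-w$. A union bound over the descent gives $\Prob(G\ge\theta+yw)\le\sum_{j\ge0}e^{-y-j}\le2e^{-y}$. The last trial has at least $1/w$ proposals.

When $q>\theta$, the error equals the failure probability. The expected error of such proposals is thus the expected number of failures. If the ascent stops at index $J$, there are at most $1+D+2^J$ failures. When $2^j\ge2D+2$, trial $j$ of the ascent has no failure with probability at most $\exp(-2^{j-1})$. Hence $\E2^J=O(1+D)$.

A trial at $q\le\theta$ has total error at most $2(\theta-q)/w$. The ascent has $O(\log(2+D))$ such trials, each with error at most $2D$. The descent has at most one, with error at most $2$.
\end{proof}

By the lemma, stage $i$ makes at least $e^{i^2}$ proposals before it reads its advice. So only the stages $i\le I:=\sqrt{\log T}+1$ can begin within $T$ rounds.

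Consider stage $i$. Let $Z=|G_i-\theta|/w_i$, $u=(\theta-c)/W_i$ and $D=|g_{i+1}-\theta|/w_{i+1}$. For $q=c+W_ix$ we have $1-\theta/q=(W_i/q)(x-u)$, and $hq/W_i\le1$ by the choice of $\tau$. Thus the step $(x,h)$ reports a failure with probability $h(x-u)^+$. Its expected loss is $h\rho_b(x-u)$ and its expected error is $h|x-u|$.

\paragraph*{Atypical stages.}
We always have $|x-u|\le1+Z$ and $D\le A_i(1+Z)$. Given $Z$, the game and the next call to \Locate\ therefore have expected error $O(A_i^2(1+Z)^2)$. By Lemma~\ref{lem:locate} this has finite mean for each $i$, and
\[
\sum_iA_i^2\,\E\big[(1+Z)^2\one\{Z>i^2\}\big]<\infty .
\]
So the stages with $Z>i^2$ contribute $O(1)$ in total. The same is true of the first call to \Locate\ and of any fixed number of initial stages.

\paragraph*{Typical stages.}
Let $i$ be large and $Z\le i^2$, and condition on the past just before $\xi$ is drawn. Then $c>1$. Moreover $u=\xi+(\theta-G_i)/W_i$ lies in $[0,1]$ and has density at most $(1-2/i)^{-1}$. The choice of the strategy does not depend on $\xi$, so
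\begin{equation}\label{eq:game}
\E\sum h\rho_{\beta_i}(x-u)\le\frac{V_{\beta_i}(A_i)+1}{1-2/i}=O(i),
\end{equation}
by Proposition~\ref{prop:gamma}(a). Since $|z|\le i\rho_{\beta_i}(z)$, the game has expected error $O(i^2)$, and $\E|\bar x-u|=O(i^2/A_i)$. Now $D=i^3e^{2i+1}|\bar x-u|$, so $\E D=O(1/i)$ and $\log(2+D)=O(i)$. The next call to \Locate\ thus has expected error $O(1)$.

\paragraph*{Summing over stages.}
Outside the games of typical stages, the total expected error is $O(I)$. Inside those games, $|q-\theta|\le W_i\le\eta$. A proposal with $|q-\theta|>\eta$ has error at least $\eta/(\theta+\eta)$. This proves (a).

For (b), fix $\zeta>0$. By \eqref{eq:comp} and \eqref{eq:game}, there is $\eta>0$ such that, for large $i$, a typical game with $|\beta_i-b|\le\eta$ has expected $\rho_b$-loss at most $(\Gamma(b)+\zeta)\log A_i$. The event $|\beta_i-b|>\eta$ contributes $O(i^2)\,o(1/i)=o(i)$. Finally, $\sum_{i\le I}\log A_i\sim I^2\sim\log T$. \qed

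\section{Regret analysis for \IAT\ (Theorem~\ref{th:ub})}\label{app:ub}

Let $P$ be the phase that contains round $T$, so that $P^2\sim\log T$. It suffices to bound $\E R(T_P)$ by $(C(\theta)+o(1))P^2$. We may therefore ignore finitely many phases, and any expected cost $o(p)$ in phase $p$. This covers the probe and the step that is interrupted by the end of the phase. It also covers the rounds played in item~2 before falling back, because the regret of such a round is at most $K$ times the probability that some job fails. Constants may depend on $\theta$.

Call a sequence \emph{negligible} if it decreases faster than every power of $p$. Let $\mathcal G_p$ be the event that $\max_k|\hat\theta_k-\theta_k|\le p^{-1/3}$ in phase $p$. By Hoeffding's inequality, $\Prob(\mathcal G_p^c)$ is negligible.

Let $p$ be large. If $\sum_k\nu_k<1$, then on $\mathcal G_p$ there is no regret after the probe, and only the bounds below that concern $\mathcal G_p^c$ are needed. Otherwise, on $\mathcal G_p$ the jobs are sorted correctly, $\hat L=L$, and $\lambda_p$ lies on the same side of $1$ as $\theta_L$.

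The advice of stage $i$ is read in a phase $p\ge i$. For $k<L$, it is within $O(i^{-1/3})$ of $b_k$ on $\bigcap_{p\ge i}\mathcal G_p$. So Proposition~\ref{prop:track}(b) applies. Summing over the proposals served up to round $T_p$, it gives
\begin{equation}\label{eq:trackers}
\E\sum\rho_{b_k}(1-\theta_k/q_k)\le(\Gamma(b_k)+o(1))\,p^2\qquad(k<L).
\end{equation}

\subsection{Cost of the tests}

The tests of phase $p$ last at most $Kp^2$ rounds, so their expected cost on $\mathcal G_p^c$ is negligible. Assume $\mathcal G_p$ and let $k>L$.

If $\theta_L>1$, the test costs $O(\sqrt p)$. It dismisses $k$ except with probability $(\theta_k/\lambda_p)^{\lceil\sqrt p\rceil}$, which is negligible.

If $\theta_L<1$, each of the $L$ ratios in \eqref{eq:ck} is continuous at $\theta$. So $n=\Theta(p)$ and the test costs $n\Delta(\hat v)=2p(c_k+o(1))$. By Hoeffding's inequality it dismisses $k$ except with probability $\exp(-2n\hat\kappa^2(\epsilon_p-p^{-1/3})^2)$, which is negligible.

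Summing over the phases, the tests cost $\big(\one\{\nu_L>1\}\sum_{k>L}c_k+o(1)\big)P^2$.

\subsection{Cost of falling back}

Falling back in phase $p$ costs $O(p^2)$ in conditional expectation. It is enough to show that it has probability $O(p^{-7/4})$.

Except with negligible probability, in every phase $j\in[\lfloor\sqrt p\rfloor,p]$ the event $\mathcal G_j$ holds and all jobs $k>L$ are dismissed. Then $|\lambda_j-\lambda_p|\le2j^{-1/3}\le\epsilon_j$, and item~4 is passed.

On $\mathcal G_p$, a step that is not regular has a leader with $|q_k-\theta_k|>\epsilon_p/2$, and the loss of this leader is $\Omega(\epsilon_p)$. The failure probability of a leader is at most its loss divided by $1-b_k$. By \eqref{eq:trackers}, the expected number of incidents on $\mathcal G_p$ is $O(p^2/\epsilon_p)$. By Markov's inequality, rule~(A) applies with probability $O(p^{-7/4})$.

On $\mathcal G_p$, regular steps have $M_L=\kappa_L+o(1)$, and $0<\kappa_L\theta_L<1$. So job $L$ fails in each of them with probability bounded away from zero. Whether a step is regular is known before its outcome. By Azuma's inequality, the pooled estimate is then within $\epsilon_p/2$ of $\theta_L$ except with probability $\exp(-\Omega(p^4\epsilon_p^2))$. Hence rule~(B) applies with negligible probability.

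\subsection{Cost of exploitation}

By genericity, there is $\eta>0$ such that
\[
|\theta_j-\theta_k|>4\eta\ \ (j\ne k),\qquad|\theta_k-1|>4\eta,\qquad\Big|1-\sum_{k\in J}\nu_k\Big|>4K\eta\ \ \text{for every set $J$ of jobs}.
\]
Take $p$ so large that $\epsilon_{\lfloor\sqrt p\rfloor}\le\eta/2$. Call a step \emph{stray} if some leader with $\theta_k>1$ has $|q_k-\theta_k|>\eta/2$. A step costs at most $K^2$, so by Proposition~\ref{prop:track}(a) all stray steps together cost $O(P)$. We bound the cost of the other steps according to the plan of the phase. Cases (i) to (iii) below can only occur on $\mathcal G_p^c$.

\paragraph*{(i) Some leader has $|\hat\theta_k-\theta_k|>\eta$.}
If $\theta_k>1$, every step that is not stray is an incident, so there are at most $p^4$ of them. If $\theta_k<1$, job $k$ fails at each step with probability at least $1-\theta_k$, so there are $O(p^4)$ steps on average. After multiplication by $\Prob(\mathcal G_p^c)$, the cost is negligible.

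\medskip
In the remaining cases, every leader has $|\hat\theta_k-\theta_k|\le\eta$. Leaders have $\hat\theta_k>1$, so $\theta_k>1$ and $|\hat\nu_k-\nu_k|\le\eta$. Thus $s=1-\sum_{k\in\mathcal L}\nu_k$ exceeds $-K\eta$. By the choice of $\eta$, it follows that $s>4K\eta$ and $|\nu_{\hat L}-s|>4K\eta$. In regular steps, $|M_{\hat L}-s|\le2K\eta$. Unless the check in rule~(B) is passed, the phase has at most $2p^4$ steps.

\paragraph*{(ii) $\nu_{\hat L}<s$.}
Job $\hat L$ never fails in a regular step, so the check is not passed. The cost is negligible.

\paragraph*{(iii) $\nu_{\hat L}>s$ and $|\lambda_p-\theta_{\hat L}|>\eta$.}
In regular steps we have $2K\eta\le M_{\hat L}<\nu_{\hat L}$. Passing the check requires $|\sum(X_{\hat L}-M_{\hat L}\theta_{\hat L})|\ge K\eta^2p^4$, where the sum has $p^4$ terms. By Azuma's inequality this has probability $e^{-\Omega(p^4)}$. The whole phase costs at most $Ke^{p^2}$, so the expected cost is negligible.

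\paragraph*{(iv) $\nu_{\hat L}>s$, $|\lambda_p-\theta_{\hat L}|\le\eta$, and some $k\notin\mathcal L$ has $\theta_k>\theta_{\hat L}$.}
If item~4 was passed, then every phase $j\in[\lfloor\sqrt p\rfloor,p]$ had $\lambda_j\le\theta_{\hat L}+2\eta<\theta_k$ and dismissed $k$. Given the earlier phases, this has probability at most $e^{-(2j+1)}$ in phase $j$. Indeed, job $k$ cannot fail in its test if $\lambda_j\ge1$, and Chernoff's bound applies if $\lambda_j<1$. Since
\[
\sum_{j=\lfloor\sqrt p\rfloor}^p(2j+1)\ge(p+1)^2-p\ge p^2,
\]
exploitation takes place in this case with probability at most $Ke^{-p^2}$. The expected cost is $O(1)$.

\paragraph*{(v) None of the above.}
Each leader has $\theta_k\ge\lambda_p-\eta\ge\theta_{\hat L}-2\eta$, and hence $\theta_k>\theta_{\hat L}$. Each job outside $\mathcal L\cup\{\hat L\}$ has $\theta_k<\theta_{\hat L}$. Since $0<s<\nu_{\hat L}$, we get $\mathcal L=\{1,\dots,L-1\}$ and $\hat L=L$. A step that is not stray is then a single round that uses the whole budget, with $M_L<\nu_L$ and $M_k=0$ for $k>L$. By \eqref{eq:dec}, its regret is exactly $\sum_{k<L}\rho_{b_k}(1-\theta_k/q_k)$. By \eqref{eq:trackers}, all such steps up to round $T_P$ cost at most $\big(\sum_{k<L}\Gamma(b_k)+o(1)\big)P^2$.

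\medskip
Adding the cost of the tests gives $(C(\theta)+o(1))P^2$. \qed

\begin{remark}\label{rem:null}
Theorem~\ref{th:lb} cannot hold at every generic point. Fix $\theta^0>1$ and $N\ge1$, and precede \Track\ with the following loop over $j=1,2,\dots$ Run a trial at $\theta^0+w_j$ with precision $w_j/(j+N)$, then propose $\theta^0$ for $\lceil1/w_j\rceil$ rounds. Leave the loop as soon as a trial ends without a failure or the proposal $\theta^0$ fails.

For a job with parameter $\theta\ne\theta^0$, the loop has finite expected length. For $\theta=\theta^0$, each iteration has expected error at most $1$, at most $\sqrt{\log T}+1$ iterations begin by round $T$, and the loop is left with probability at most $\sum_je^{-j-N}\le e^{-N}$. The bounds of Appendix~\ref{app:track} on typical games are conditional on the past. So Theorem~\ref{th:ub} still holds, with $\Gamma(b_k)$ multiplied by $e^{-N}$ whenever $\theta_k=\theta^0$.
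\end{remark}

\end{document}
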